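# How Does the Error of Cumulant Propagation Grow with Depth? An All-Orders Analysis of ReLU Networks at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulant propagation estimates the expected output of a neural network from its weights, without evaluating the network on any input. For random networks of width $n$, fixed depth and polynomial activations, Wu et al. (2026) proved that the order-$K$ method has mean squared error $O(n^{-K})$. They conjectured that at depth $L$ the error, relative to the output variance, is at most $c_K(L/n)^K$. We prove this law for ReLU networks at He initialization, for every order $K\ge2$ and every depth $L=O(n/\log^{10}n)$. The algorithm we analyze is a recentered and clipped version of theirs, with the same running time $O(Ln^{K+1})$. In particular, it outperforms Monte Carlo sampling whenever $L=o(n^{1/K})$. The proof bounds the cumulants of an individual network through the Gram matrix of several inputs. It then shows that errors accumulate slowly, because only a fraction $O(1/\ell)$ of the neurons in layer $\ell$ act nonlinearly.

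## 1 Introduction

Cumulant propagation (Christiano et al., 2022; Wu et al., 2026) computes an approximation $\widehat f$ to the mean output $\mathbb E_xf(x)$ of a given network. We study it for the ReLU network of width $n$ with $L$ hidden layers,

$$
h_0=x\sim\mathcal N(0,I_n),\qquad h_{\ell+1}=\big(\sqrt{2/n}\,W^{\ell+1}h_\ell\big)_+,\qquad f(x)=\sqrt{2/n}\,W^{L+1}h_L, \tag{1}
$$

whose weights are independent standard Gaussians (He et al., 2015). The order-$K$ method stores estimates of the cumulants of $h_\ell$ up to order $K$ and updates them one layer at a time. Its accuracy is measured by the variance-normalized error

$$
\operatorname{Err}=\frac{\mathbb E_W\big(\widehat f_i-\mathbb E_xf_i(x)\big)^2}{\mathbb E_W\operatorname{Var}_xf_i(x)} .
$$

For comparison, averaging $N$ samples gives $\operatorname{Err}=1/N$.

Wu et al. (2026, Section 5) prove the rate $n^{-K}$ for polynomial activations, with a constant that depends on the depth in an unspecified way. They conjecture the depth law $\operatorname{Err}\le c_K(L/n)^K$. A fixed-depth argument can afford to lose a constant factor at every layer, but the resulting bound is empty beyond logarithmic depth. **The conjecture requires control of the error through a number of layers nearly as large as the width.**

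**Depth versus width.** Two effects compete as $\ell$ grows. The activations of different inputs align, so most neurons become linear on the input distribution. At the same time, the correlations among the remaining fluctuations build up, and the variance against which the error is measured shrinks.

> **Question.** Is $L/n$ the expansion parameter of cumulant propagation at every order?

For ReLU networks we show that it is. Our contributions are the following.

1. **The depth law at all orders $K\ge2$.** The algorithm of Section 3.1 satisfies $\operatorname{Err}\le c_K(L/n)^K$ up to depth $n/\log^{10}n$, in time $O(Ln^{K+1})$ (Theorem 1).
2. **Cumulant bounds that are uniform in depth.** We bound the cumulants of all orders of the multi-input Gram matrix (Theorem 2) and of the activations of an individual network (Theorem 3). We also show that every stored cumulant is estimated to the conjectured accuracy (Theorem 4).

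## 2 Related Work

**Estimation without sampling.** Christiano et al. (2022) introduced cumulant propagation, and Wright et al. (2024) gave a Hermite formula for propagating covariances. The closest work is Wu et al. (2026). From them we take the problem, the mean-propagation recursion, the use of Hermite expansions of *powers* of the activation, and the extra trace stored for odd $K$. Our version differs in three ways. It centers the expansions at the mean-propagation trajectory and truncates them by degree. It treats the direction of that trajectory separately. It also clips the stored tensors. In a related setting, Jones and Pesenti (2024) extend a diagram analysis to polynomially many steps of a linear iteration.

**Networks that are both deep and wide.** The ratio $L/n$ governs fluctuations over the weights at fixed inputs (Hanin and Nica, 2020; Roberts et al., 2022; Hanin, 2024). We follow Hanin (2024) in propagating such cumulants by the law of total cumulance. The decay of angles between inputs in ReLU networks was studied by Hayou et al. (2019) and Jakub and Nica (2024). Our problem instead fixes the weights and averages over inputs. We connect the two averages using the root-of-unity formula of Good (1975).

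## 3 Preliminaries

Inner products, norms and traces are normalized. Thus $\langle h,h'\rangle=h^\top h'/n$, and a symmetric tensor $T$ with $q$ indices has $|T|^2=n^{-q}\sum_IT_I^2$ and $\operatorname{tr}T=\frac1n\sum_iT_{ii\cdots}$. We write $\kappa_x$ for joint cumulants over $x$ with the weights fixed. The variable $\zeta$ is standard normal, with density $\varphi$ and distribution function $\Phi$, and $\mathrm{He}_q$ is the monic Hermite polynomial. Put

$$
\psi(t)=\mathbb E(t+\zeta)_+,\qquad V(t)=\operatorname{Var}(t+\zeta)_+,
$$

$$
\epsilon_\ell=\frac{\ell+1}n,\qquad\tau_\ell=\frac1{\ell+1},\qquad\rho_\ell=\epsilon_\ell^{1/10}.
$$

Within the step from layer $\ell$ to layer $\ell+1$ we drop the subscript $\ell$, mark layer $\ell+1$ with a prime, and write $W=W^{\ell+1}$.

### 3.1 Setup

**Reference pass.** Starting from $m_0=0$ and $\sigma_0=1$, mean propagation computes

$$
t=\frac{Wm}{\sigma\sqrt n},\qquad v=\frac1n\sum_iV(t_i),\qquad m'=\sqrt2\,\sigma\,\psi(t),\qquad\sigma'=\sqrt{2v}\,\sigma. \tag{2}
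$$

For $\ell\ge1$ let $u_\ell=m_\ell/|m_\ell|$ and $s_\ell=\sigma_\ell/|m_\ell|$. Set $u_0=0$, and let $P_\ell$ be the orthogonal projection onto $u_\ell^\perp$.

**Coordinates.** Write $h_\ell=(1+a_\ell)m_\ell+\sigma_\ell\xi_\ell$ with $\xi_\ell\perp u_\ell$ and $a_0=0$. Then $1+a_\ell\ge0$, since $h_\ell$ and $m_\ell$ have nonnegative entries for $\ell\ge1$. Define

$$
y=\frac{W\xi}{\sqrt n},\qquad\chi_i=\chi_i(a,y_i)=\frac{\big((1+a)t_i+y_i\big)_+-(1+a)\psi(t_i)}{\sqrt v}.
$$

By homogeneity $h'=(1+a)m'+\sigma'\chi$, so one layer acts exactly as

$$
b=\langle u',\chi\rangle,\qquad a'=a+s'b,\qquad\xi'=P'\chi. \tag{3}
$$

**Components.** For $\alpha=(j,k,q)$ put $|\alpha|=j+2k+q$. Take the cumulant tensor $\kappa_x$ of $j$ copies of $a$ and $2k+q$ copies of $\xi$, and apply $\operatorname{tr}^k$. Subtract $1$ if $\alpha=(0,1,0)$. The result is the *component* $T_\alpha$, a symmetric tensor on $u^\perp$ with $q$ indices. The algorithm stores estimates for the set

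$$
\mathcal A=\{\alpha:1\le|\alpha|\le K\}\ \cup\ \{(0,k,0):2k=K+1\}.
$$

These components encode the cumulants of $h_\ell$ up to order $K$, and one more scalar when $K$ is odd.

For a tuple $I=(i_1,\dots,i_q)$ let $T[I]=n^{-q/2}\sum_JT_JW_{i_1j_1}\cdots W_{i_qj_q}$. A *matching* $\mathfrak p$ of $I$ is a set of disjoint pairs of positions, each pair carrying equal indices. Define the Wick contraction

$$
\mathsf W_I(T)=\sum_{\mathfrak p}(-1)^{|\mathfrak p|}(\operatorname{tr}^{|\mathfrak p|}T)[I\setminus\mathfrak p].
$$

Inclusion–exclusion gives $T[I]=\sum_{\mathfrak p}\mathsf W_{I\setminus\mathfrak p}(\operatorname{tr}^{|\mathfrak p|}T)$. Hence the cumulant of $j$ copies of $a$ and the variables $(y_i)_{i\in I}$ equals its value under the reference law $a=0$, $y\sim\mathcal N(0,I_n)$, plus

$$
\theta(j,I)=\sum_{\mathfrak p}\mathsf W_{I\setminus\mathfrak p}\big(T_{(j,\,|\mathfrak p|,\,|I|-2|\mathfrak p|)}\big). \tag{4}
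$$

**Algorithm.** For $k\le K+1$ define

$$
G_{i,k}(a,\mu)=\mathbb E\,\chi_i(a,\mu+\zeta)^k,\qquad Q_{i,k}(a,y)=\sum_{j,q=0}^{2K}\frac{\partial_a^j\partial_\mu^qG_{i,k}(0,0)}{j!\,q!}\,a^j\,\mathrm{He}_q(y).
$$

The coefficients are polynomials in $t_i,\varphi(t_i),\Phi(t_i)$ and $v^{-1/2}$. Start from the exact components of layer $0$, namely $\widehat T_{(0,0,2)}=I_n$ and all others zero. For $\ell=0,\dots,L-1$ do the following.

1. *Linear step.* Estimate the cumulants of $(a,y)$ by (4), using $\widehat T_\alpha$ for $\alpha\in\mathcal A$ and $\widehat T_\alpha=0$ otherwise.
2. *Activation step.* For every list of at most $K+1$ variables from $a,\chi_1,\dots,\chi_n$, repetitions allowed, write its cumulant as a polynomial in moments. In each moment, replace $a^j\prod_i\chi_i^{k_i}$ (distinct $i$) by $a^j\prod_iQ_{i,k_i}(a,y_i)$. Evaluate the result from Step 1 by the moment–cumulant formula.
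3. *Update.* Use the linear map (3) to obtain an estimate $\widehat b_\ell$ of $\mathbb E_xb$ and estimates $\widehat T'_\alpha$ for $\alpha\in\mathcal A$. Project each $\widehat T'_\alpha$ onto the ball $|T|\le\rho_{\ell+1}$.

Finally form

$$
\Big(1+\sum_{\ell<L}s_{\ell+1}\widehat b_\ell\Big)m_L+\sigma_L\widehat T_{(0,0,1)},
$$

let $\widehat h$ be its projection onto the ball $|h|\le n$, and return $\widehat f=\sqrt{2/n}\,W^{L+1}\widehat h$.

### 3.2 Assumptions

**Assumption 1 (Network).** The matrices $W^1,\dots,W^{L+1}\in\mathbb R^{n\times n}$ and all inputs have independent $\mathcal N(0,1)$ entries.

**Assumption 2 (Order and depth).** The integer $K\ge2$ and the number $C_0$ are fixed, $n\ge2$, and $1\le L\le C_0\,n/\log^{10}n$.

Constants $c,C$ may depend on $K$, $C_0$ and the fixed orders in a statement. They never depend on $n$, $L$ or $\ell$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Running time counts arithmetic operations, roots, and evaluations of $\varphi$ and $\Phi$.

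Let $\mathcal G$ be the $\sigma$-field of the reference pass. Lemma 1 defines *regular* reference passes and shows that the others have negligible probability. Theorems 2–4 hold uniformly over regular passes, for all large $n$ and all $\ell\le L$.

## 4 Main Results

### 4.1 The expected output

**Theorem 1.** *Under Assumptions 1 and 2, the algorithm runs in time $O(Ln^{K+1})$, and for every output coordinate $i$,*

$$
\mathbb E_W\big(\widehat f_i-\mathbb E_xf_i\big)^2\le\frac C{L^2}\Big(\frac Ln\Big)^K,\qquad\mathbb E_W\operatorname{Var}_xf_i\ge\frac c{L^2}.
$$

*Consequently $\operatorname{Err}\le C(L/n)^K$.*

With ordinary matrix multiplication, the same running time buys $O(n^{K-1})$ samples. The error of sampling is therefore larger by a factor $\Omega(n/L^K)$. At order two, cumulant propagation wins at every depth $L=o(\sqrt n)$.

### 4.2 Cumulants of the Gram matrix

For a fixed number $R$ of independent inputs $x^1,\dots,x^R$, put

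$$
\Sigma_\ell^{\nu\nu'}=\langle\xi_\ell(x^\nu),\xi_\ell(x^{\nu'})\rangle,\qquad Z_\ell=\big((a_\ell(x^\nu))_\nu,\ \Sigma_\ell-I_R\big).
$$

**Theorem 2.** *Conditionally on $\mathcal G$, every joint cumulant of order $r$ of the entries of $Z_\ell$, taken over both weights and inputs, is $O(\epsilon_\ell^{\,r-1})$.*

This is the bound satisfied by an average of $n/\ell$ independent variables.

### 4.3 Cumulants of an individual network

**Theorem 3.** *For $\alpha=(j,k,q)$ with $|\alpha|\ge3$, the component of layer $\ell$ satisfies*

$$
\mathbb E\big[|T_\alpha|^2\mid\mathcal G\big]\le\begin{cases}C\epsilon_\ell^{\,|\alpha|+j-1},&q\ge1,\\ C\epsilon_\ell^{\,|\alpha|+j-2},&q=0.\end{cases}
$$

In particular, every component outside $\mathcal A$ has mean square $O(\epsilon_\ell^K)$.

### 4.4 The propagated cumulants

**Theorem 4.** *For every $\alpha\in\mathcal A$, the estimate at layer $\ell$ satisfies $\mathbb E\big[|\widehat T_\alpha-T_\alpha|^2\mid\mathcal G\big]\le C\epsilon_\ell^K$.*

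The error accumulated over all earlier layers thus obeys the same bound as the components discarded at the current layer.

### 4.5 Summary and proof sketch

| Quantity | Order |
|---|---|
| Relative spread $s_\ell$ of the activations | $\Theta(1/\ell)$ |
| Fraction of neurons near the ReLU kink | $O(1/\ell)$ |
| Order-$r$ cumulant of the Gram matrix | $O((\ell/n)^{r-1})$ |
| Mean square of a discarded component | $O((\ell/n)^K)$ |
| Mean squared error of a stored component | $O((\ell/n)^K)$ |
| Variance-normalized output error | $O((L/n)^K)$ |

Given the reference pass, $Z_\ell$ is a Markov chain of fixed dimension, with drift of order $1/\ell$ and noise of order $n^{-1/2}$. This yields Theorem 2. Good's formula writes $|T_\alpha|^2$ as the input average of a product of linear forms in $Z_\ell$. Cyclic symmetry of the inputs kills every term of its cumulant expansion with more than two blocks, which gives Theorem 3.

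For Theorem 4, the activation step is exact on linear neurons. The other neurons change the squared error at rate $O(1/\ell)$. An unspecified constant in this rate would still cost an arbitrary power of $L$. We avoid that loss by showing that the linearized error recursion is triangular, with diagonal at most one up to summable corrections.

## 5 Conclusion and Limitations

**Conclusion.** In random ReLU networks, each additional order of cumulant propagation improves the error bound by a factor $L/n$. This holds until the depth is within a polylogarithmic factor of the width.

**Limitations.** The theorem concerns the algorithm of Section 3.1. We do not analyze the implementation of Wu et al. verbatim, nor their factorized version. We do not cover depths beyond Assumption 2, the order $K=1$, or other activations. The constants are not optimized.

## Appendix A. The Reference Pass

### A.1 Setup

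Assumptions 1 and 2 are in force throughout the appendices, and $n$ is large. Put $\eta_\ell=\tau_\ell+\rho_\ell$. We repeatedly use

$$
\tau\epsilon=\frac1n,\qquad\rho\log n\le C,\qquad\sum_{\ell\le L}\tau_\ell\eta_\ell\le C. \tag{5}
$$

We use Gaussian conditioning, as in Bolthausen (2014). Take independent standard Gaussian vectors $g_1,\dots,g_{L-1}$ and matrices $\widetilde W^1,\dots,\widetilde W^L$. Set $g_0=0$ and, recursively,

$$
W^{\ell+1}=g_\ell u_\ell^\top/\sqrt n+\widetilde W^{\ell+1}P_\ell .
$$

Given the earlier layers, this matrix is standard Gaussian, so the weights have the correct law. For $\ell\ge1$ we have $t=g/s$, so $\mathcal G=\sigma(g_1,\dots,g_{L-1})$. On $u^\perp$ the matrices $W$ and $\widetilde W$ agree. Let $\mathcal F_\ell=\sigma(\mathcal G,\widetilde W^1,\dots,\widetilde W^\ell)$, and let $\|\cdot\|_p$ be the $L^p$ norm given $\mathcal G$. Define

$$
\omega_i=(1+t_i^2)^{-2},\qquad d_i=\frac{\mathbf 1[t_i>0]}{\sqrt v},\qquad\gamma_i=\frac{\Phi(t_i)}{\sqrt v},\qquad\beta_i=\frac{\Phi(t_i)-\psi(t_i)\varphi(t_i)}v .
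$$

Write $\omega_I=\sum_{i\in I}\omega_i$, $\bar\gamma=\frac1n\sum_i\gamma_i^2$ and $\bar\beta=\frac1n\sum_i\beta_i$. Direct differentiation gives $\gamma_i=\partial_\mu G_{i,1}(0,0)$ and $\beta_i=\frac12\partial_\mu^2G_{i,2}(0,0)$.

### A.2 Standard facts

**(F1)** (Brillinger, 1969.) We have $\kappa(X_1,\dots,X_r)=\sum_\pi\kappa\big(\kappa(X_B\mid Z):B\in\pi\big)$, where $\pi$ ranges over the partitions of $\{1,\dots,r\}$.

**(F2)** (Leonov and Shiryaev, 1959.) The joint cumulant of $k$ products is a sum over those partitions of all their factors that connect the $k$ products. Each partition contributes the product of the cumulants of its blocks. By connectedness, the block sizes $r_B$ satisfy $\sum_B(r_B-1)\ge k-1$.

**(F3)** (Rio, 2009.) For martingale differences $D_k$ and $p\ge2$, $\|\sum_kD_k\|_p^2\le(p-1)\sum_k\|D_k\|_p^2$.

**(F4)** (Janson, 1997, Chapters 3 and 5.) For a fixed symmetric tensor $T$ on $u^\perp$ with $q$ indices, $\mathsf W_I(T)$ is the projection of $T[I]$ onto the $q$-th Wiener chaos of $\widetilde W$. It has mean zero in each row occurring in $I$. Its $L^p$ norm is at most $C_{p,q}|T|$, and its $L^2$ norm equals $|T|$ if the indices in $I$ are distinct.

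### A.3 Preliminary lemmas

**Lemma 1 (Regular passes).** *Outside a $\mathcal G$-measurable event of negligible probability, the following hold at every step $0\le\ell<L$.*

- **(R1)** $s'\asymp\tau$, $|m'|\asymp1$ *and* $v\asymp1$.
- **(R2)** $\frac1n\sum_i\omega_i\le C\tau$, $\frac1n\sum_iu_i'\omega_i\le C\tau^2$ *and* $\min_i\omega_i\ge n^{-C}$.
- **(R3)** $\frac1n\sum_ie^{cu'_i}\le C$. *In particular* $0<u_i'\le C\log n$.
- **(R4)** $\bar\gamma\le1$ *and* $|\bar\beta|\le1+C\tau\eta$.
- **(R5)** $\big\||h'|\big\|_p\le n$ *for* $p\le\log n$.

**Proof.** At $\ell=0$ we have $t=0$, $u_1=\mathbf 1$ and $s_1^2=\pi-1$, so (R1)–(R4) are immediate. We treat $\ell\ge1$.

*Step 1: (R1).* Put $w=\frac1n\sum_is^2\psi(g_i/s)^2$. Then $|m'|^2=2w|m|^2$ and $s'^2=s^2v/w$. Since $s\psi(g_i/s)=\mathbb E_\zeta(g_i+s\zeta)_+$, the arc-cosine formula of Cho and Saul (2009) gives, conditionally on $s$,

$$
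2\mathbb Ew=\frac{1+s^2}{\pi}\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big)=1+J(s),\qquad2\mathbb Ev=1-\frac{J(s)}{s^2},
$$

where $\cos\vartheta=1/(1+s^2)$ and $J(s)=(\tan\vartheta-\vartheta)/\pi$. On $0<s\le4$ we have $J(s)\asymp s^3$ and $\mathbb Ev\asymp\mathbb Ew\asymp1$.

Stop when $s_\ell$ first exceeds $4$. Until then, the summands of $v$ and $w$ are uniformly subexponential. So each of the sequences $X=v/\mathbb Ev-1$ and $X=w/\mathbb Ew-1$ consists of martingale differences with conditional bound $\mathbb Ee^{\lambda X}\le e^{C\lambda^2/n}$ for $|\lambda|\le cn$. Outside a negligible event, all terms are at most $n^{-1/2}\log n$ in absolute value and all partial sums are at most $\sqrt{L/n}\log n$. The partial products of $1+X$ are then $1+o(1)$. Therefore $s_\ell=(1+o(1))\tilde s_\ell$, where

$$
\tilde s_\ell^2=s_1^2\prod_{k=1}^{\ell-1}\frac{1-J(s_k)/s_k^2}{1+J(s_k)} .
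$$

This sequence decreases, so the stopping never occurs. Moreover $\tilde s_\ell/\tilde s_{\ell+1}-1\asymp\tilde s_\ell$, that is, $1/\tilde s_{\ell+1}-1/\tilde s_\ell\asymp1$. Hence $s_\ell\asymp1/\ell$. Now $\sum_kJ(s_k)\le C$, which gives $|m_\ell|\asymp1$.

*Step 2: (R2) and (R3).* Suppose $|F(t)|\le C/(1+t^2)$ and $s\asymp\tau$. Then $F(g_i/s)$ has mean and variance $O(\tau)$. By Bernstein's inequality and (5), outside a negligible event,

$$
\Big|\frac1n\sum_iF(t_i)-\mathbb EF(\zeta/s)\Big|\le C\Big(\sqrt{\frac\tau n}\log n+\frac{\log^2n}n\Big)\le C\tau\rho. \tag{6}
$$

In particular $\frac1n\sum_i(1+t_i^2)^{-1}\le C\tau$. Also

$$
u_i'=s'\psi(t_i)/\sqrt v\le C\tau(1+|t_i|)\le C(1+|g_i|).
$$

Since $\mathbb Ee^{|\zeta|}<3$, (F3) and Markov's inequality give $\frac1n\sum_ie^{|g_i|}\le4$ outside a negligible event. These bounds imply (R2) and (R3).

*Step 3: (R4).* Cauchy–Schwarz gives $\Phi(t)^2=\operatorname{Cov}(\zeta,(t+\zeta)_+)^2\le V(t)$, so $\bar\gamma\le1$. The identities $V(t)=\Phi(t)-\psi(t)\psi(-t)$ and $\psi(-t)=\varphi(t)-t\Phi(-t)$ give

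$$
\bar\beta=1-\frac1{nv}\sum_iF(t_i),\qquad F(t)=t\,\psi(t)\,\Phi(-t).
$$

The function $\psi$ is a convolution of log-concave functions, so $\psi/\Phi=\psi/\psi'$ is nondecreasing. Thus $F(t)+F(-t)\ge0$ and $\mathbb EF(\zeta/s)\ge0$. By (6), $1-C\tau\le\bar\beta\le1+C\tau\rho$. The claim follows because $1-C\tau\ge-1-C^2\tau^2$.

*Step 4: (R5).* Unconditionally, $|h_\ell|^2$ is distributed as a product of $\ell+1$ independent variables $U$. Each is an average of $n$ independent subexponential terms of mean one. For $p=\lceil\log n\rceil$ we have $\mathbb EU^p\le\mathbb Ee^{p(U-1)}\le e^{Cp^2/n}$, so

$$
\mathbb E|h_\ell|^{2p}\le C. \tag{7}
$$

Markov's inequality and a union bound over $\ell$ finish the proof. ∎

In the rest of Appendices A–D we condition on a regular pass.

**Lemma 2 (Neurons away from the kink).** *Fix $R$ and a polynomial $\Pi$. Let $(y^\nu)_{\nu\le R}\sim\mathcal N(\mu,\Sigma)$ and $\chi^\nu=\chi_i(a^\nu,y^\nu)$. On the region $|a^\nu|\le\frac12$, $|\mu^\nu|\le1$, $\|\Sigma-I\|_{\rm op}\le\frac12$, the function*

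$$
(a,\mu,\Sigma)\mapsto\mathbb E\big[\Pi(y,\chi)-\Pi(y,d_iy)\big]
$$

*is smooth. It and each of its derivatives are $O(e^{-ct_i^2})$.*

**Proof.** Put $z^\nu=(1+a^\nu)t_i+y^\nu$. Let $\varsigma=1$ if $t_i>0$ and $\varsigma=-1$ otherwise. From $\psi(t)=t+\psi(-t)$,

$$
\sqrt v\,(\chi^\nu-d_iy^\nu)=(-\varsigma z^\nu)_+-(1+a^\nu)\psi(-|t_i|).
$$

So every term of the difference contains a factor $(-\varsigma z^\nu)_+$ or $\psi(-|t_i|)$. Write the expectation as an integral in $z$. Derivatives fall only on polynomial factors and on the Gaussian density, and they produce factors of polynomial growth in $(z,t_i)$. Both $\mathbb P(\varsigma z^\nu<0)$ and $\psi(-|t_i|)$ are $O(e^{-ct_i^2})$. Cauchy–Schwarz gives the claim, after decreasing $c$. ∎

The construction of $Q_{i,k}$ reproduces polynomials in $y$ of degree at most $2K$. Hence the coefficients of $Q_{i,k}-(d_iy)^k$ are $O(e^{-ct_i^2})$, which is $O(\omega_i^4)$. Let $\bar Q_{i,k}(a,\mu)=\mathbb EQ_{i,k}(a,\mu+\zeta)$, a Taylor polynomial of $G_{i,k}$. Since $G_{i,1}(0,0)=0$,

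$$
\bar Q_{i,1}=\gamma_i\mu+\cdots,\qquad\bar Q_{i,2}-\bar Q_{i,2}(0,0)=\beta_i\mu^2+\cdots, \tag{8}
$$

where the dots stand for the other nonconstant monomials, all with coefficients $O(\omega_i)$.

## Appendix B. Cumulants of the Gram Matrix

### B.1 Setup

Given $\mathcal F_\ell$ and the $R$ inputs, the vectors $(y_i^\nu)_\nu$ are independent over $i$, with law $\mathcal N(0,\Sigma)$. By (3),

$$
a'^\nu=a^\nu+s'b^\nu,\qquad\Sigma'^{\nu\nu'}=\langle\chi^\nu,\chi^{\nu'}\rangle-b^\nu b^{\nu'}. \tag{9}
$$

Thus $Z_\ell$ is a Markov chain. Call a function of $Z$ *tame* if it is smooth on $|Z|_\infty\le1/(2R)$ and each of its derivatives, including order zero, is bounded there by a constant.

### B.2 Preliminary lemmas

**Lemma 3 (One step).** *The order-$k$ cumulants of $Z'$ given $Z$ are $n^{1-k}$ times tame functions. Moreover,*

$$
\mathbb E[Z'\mid Z]=M_\ell Z+\tau B_1(Z)+n^{-1}B_2(Z), \tag{10}
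$$

*where $B_1,B_2$ are tame and $B_1(Z)=O(|Z|_\infty^2)$. For every $\lambda>0$,*

$$
\|M_{\ell-1}\cdots M_k\|_{\rm op}\le C_\lambda\Big(\frac{\ell+1}{k+1}\Big)^\lambda. \tag{11}
$$

**Proof.** The variables $b^\nu$ and $\langle\chi^\nu,\chi^{\nu'}\rangle$ are averages of $n$ conditionally independent terms. By Lemma 2 and (R3), their order-$k$ cumulants are $n^{1-k}$ times tame functions. By (F2), the same holds for the polynomials (9).

Lemma 2 and (R2) show that $\mathbb E[b^\nu\mid Z]$ is $\tau^2$ times a tame function, and it vanishes at $Z=0$. They also show that $\mathbb E[\langle\chi^\nu,\chi^{\nu'}\rangle\mid Z]$ equals $\big(\frac1n\sum_id_i^2\big)\Sigma^{\nu\nu'}$ plus $\tau$ times a tame function. At $Z=0$ it equals $\mathbf 1[\nu=\nu']$, by the choice of $v$.

Let $n^{-1}B_2$ collect the terms $-\operatorname{Cov}(b^\nu,b^{\nu'}\mid Z)$. The rest of $\mathbb E[Z'\mid Z]$ vanishes at zero. Taking $M_\ell$ to be its derivative there gives (10). At $Z=0$ the $\chi_i^\nu$ are independent and centered, so Gaussian differentiation shows that the coordinates of $M_\ell Z$ are

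$$
a^\nu+O(\tau^3|Z|_\infty),\qquad\bar\beta(\Sigma^{\nu\nu}-1)+O(\tau|a^\nu|),\qquad\bar\gamma\,\Sigma^{\nu\nu'}\quad(\nu\ne\nu').
$$

Use the maximum norm in which the $a$-coordinates have weight $\Lambda\ge1$. By (R4), $M_\ell$ has norm at most $1+C\tau/\Lambda+C\Lambda\tau\eta$. Choose $\Lambda\ge C/\lambda$ and multiply over the layers, using (5). ∎

**Lemma 4 (Concentration).** *Outside a negligible event, $|Z_\ell|_\infty\le\epsilon_\ell^{1/4}$ for all $\ell\le L$. For every fixed $p$, $\|Z_\ell\|_p\le C_p\epsilon_\ell^{1/2}$.*

**Proof.** Let $\ell_*$ be the first layer at which the first bound fails, and let $2\le p\le\log n$. Since $1+a\ge0$,

$$
|\chi_i|\le C(1+|a|+|y_i|). \tag{12}
$$

Put $D_k=(Z_{k+1}-\mathbb E[Z_{k+1}\mid Z_k])\mathbf 1[\ell_*>k]$. Applying (F3) to the averages in (9) gives $\|D_k\|_p\le Cp^{3/2}n^{-1/2}$. The same bound holds for $Z_0$. For $k<\ell_*$, the last two terms of (10) are $O(\tau_k\epsilon_k^{1/2})$.

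Unroll (10) on the event $\ell_*\ge\ell$. By (11) with $\lambda=1/4$ and by (F3),

$$
\big\|Z_\ell\mathbf 1[\ell_*\ge\ell]\big\|_p\le Cp^2\Big(\frac1n\sum_{k\le\ell}\Big(\frac{\ell+1}{k+1}\Big)^{1/2}\Big)^{1/2}+C\sum_{k<\ell}\Big(\frac{\ell+1}{k+1}\Big)^{1/4}\tau_k\epsilon_k^{1/2}\le Cp^2\epsilon_\ell^{1/2}.
$$

With $p=\log n$, Markov's inequality gives $\mathbb P(\ell_*=\ell)\le(C/\sqrt{\log n})^{\log n}$, which is negligible. Finally, (R1) gives $|Z_\ell|_\infty\le Cn^2(1+\sum_\nu|h_\ell(x^\nu)|^2)$. By (R5) and Cauchy–Schwarz, the event $\ell_*<\ell$ contributes negligibly to each fixed moment. ∎

### B.3 Proof of Theorem 2

Lemma 4 gives the crude bound $\kappa_r(Z_\ell)=O(\epsilon_\ell^{r/2})$. We prove by induction on $j\ge0$ that

$$
\kappa_r(Z_\ell)=O\big(\epsilon_\ell^{\min(r-1,\,j/2)}\big)\quad\text{for every fixed }r\text{ and all }\ell\le L. \tag{13}
$$

The case $j=0$ is clear. Assume (13) for $j$. By (F2), a joint cumulant of $k$ polynomials in $Z$, of bounded degrees and coefficients, is $O(\epsilon^{\min(k-1,j/2)})$.

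To prove (13) for $j+1$, we need only consider $r-1\ge(j+1)/2$. The crude bound covers $r\ge j+1$. We may therefore use downward induction on $r$ and assume the improved bound at all larger orders.

Expand $\kappa_r(Z')$ by (F1), and expand the term from the partition into singletons by (10). One resulting term is $M_\ell^{\otimes r}\kappa_r(Z)$. Every other term has a prefactor at most $\tau$. In these terms, replace each tame function by its Taylor polynomial of degree $j+2$. By Lemma 4 and Hölder's inequality this costs $O(\tau\epsilon^{(j+1)/2})$. The event $|Z|_\infty>1/(2R)$ contributes negligibly, because all conditional cumulants of $Z'$ have bounded moments. Three kinds of terms remain.

- A partition with $k<r$ blocks contributes $O(n^{k-r}\epsilon^{\min(k-1,j/2)})$. Since $n^{k-r}\le\tau\epsilon^{r-k}$, this is $O(\tau\epsilon^{(j+1)/2})$.
- A term containing $B_2$ contributes $O(n^{-1}\epsilon^{j/2})=O(\tau\epsilon^{j/2+1})$.
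- Any other term contains $B_1$. It is $O(\tau)$ times a joint cumulant of $r$ monomials of total degree greater than $r$. Apply (F2). A partition with one block gives a cumulant of order greater than $r$, which has the improved bound. Consider a partition with several blocks. If all have $r_B-1\le j/2$, their product is $O(\epsilon^{r-1})$. Otherwise one factor is $O(\epsilon^{j/2})$ and another is $O(\epsilon^{1/2})$.

In every case we obtain

$$
\kappa_r(Z_{\ell+1})=M_\ell^{\otimes r}\kappa_r(Z_\ell)+O\big(\tau_\ell\epsilon_\ell^{(j+1)/2}\big).
$$

Also $\kappa_r(Z_0)=O(n^{1-r})$. By (11) with $\lambda=1/(4r)$, each entry of $\kappa_r(Z_\ell)$ is at most

$$
C\sum_{k\le\ell}\Big(\frac{\ell+1}{k+1}\Big)^{1/4}\tau_k\epsilon_k^{(j+1)/2}\le C\epsilon_\ell^{(j+1)/2}
$$

in absolute value. This completes both inductions. Take $j=2(r-1)$. ∎

## Appendix C. Cumulants of an Individual Network

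### C.1 Setup

Fix $\alpha=(j,k,q)$ and $r=|\alpha|$, and take $2r$ independent inputs. Define

$$
S=(S_a,S_\xi)=\sum_{\nu=1}^re^{2\pi\mathrm i\nu/r}\big(a(x^\nu),\xi(x^\nu)\big),
$$

and define $\widetilde S$ in the same way from the other $r$ inputs. Over the inputs, the cumulants of $S$ of order below $r$ vanish, and its order-$r$ cumulant is $r$ times that of $(a,\xi)$. The latter therefore equals $\frac1r\mathbb E_xS^{\otimes r}$. This is Good's formula.

Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. For $\alpha\ne(0,1,0)$ we obtain

$$
|T_\alpha|^2=\frac1{r^2}\,\mathbb E_x\Big[S_a^j\,\widetilde S_a^j\,\langle S_\xi,S_\xi\rangle^k\,\langle\widetilde S_\xi,\widetilde S_\xi\rangle^k\,\langle S_\xi,\widetilde S_\xi\rangle^q\Big]. \tag{14}
$$

Each of the $r+j$ factors is a linear form in $Z_\ell$. Indeed, the only possible constant term is $\sum_\nu e^{4\pi\mathrm i\nu/r}$. It occurs only when $k\ge1$, and then $r\ge3$, so it vanishes. In the remaining case, $T_{(0,1,0)}=\mathbb E_x[\Sigma^{11}-1-\Sigma^{12}]$.

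### C.2 Proofs

**Proof of Theorem 3.** Average (14) over the weights, and expand the resulting moment as a sum over partitions of its $r+j$ factors. A cyclic shift of the first $r$ inputs preserves the law of $Z_\ell$ and multiplies $S$ by a primitive $r$-th root of unity. So the cumulant of a block vanishes unless its degree in $S$ is $0$ or $r$. The same holds for $\widetilde S$.

A contributing partition therefore has at most two blocks. It has only one if $q\ge1$, since the factor $\langle S_\xi,\widetilde S_\xi\rangle$ involves both sums. By Theorem 2, one block contributes $O(\epsilon^{r+j-1})$ and two blocks contribute $O(\epsilon^{r+j-2})$. ∎

Let $D=4K(K+1)$. The algorithm uses no cumulant of order above $D$. Let $\Omega_\ell\in\mathcal F_\ell$ be the event that, at each layer $k\le\ell$, all components with $|\alpha|\le D$ satisfy $|T_\alpha|\le\rho_k$.

**Lemma 5.** *The complement of $\Omega_L$ has negligible probability, and each $|T_\alpha|$ has bounded moments of every fixed order.*

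**Proof.** By Section C.1, $|T_\alpha|^2=\mathbb E_x\Pi(Z_\ell)$ for a polynomial $\Pi$ with $\Pi(0)=0$. Lemma 4 gives the moment bounds. Furthermore,

$$
|T_\alpha|^2\le C\epsilon^{1/4}+\mathbb E_x\big[|\Pi(Z)|\,\mathbf 1[|Z|_\infty>\epsilon^{1/4}]\big].
$$

The first term is at most $\rho^2/2$ for large $n$, and the second has negligible mean. Apply Markov's inequality and a union bound. ∎

## Appendix D. The Propagated Cumulants

### D.1 Setup

Fix a step $\ell$, and write $\|X\|=\|X\mathbf 1_{\Omega_\ell}\|_2$. Let $\mathbb E_i$ average over row $i$ of $\widetilde W$, and $\mathbb E_J$ over the rows in $J$. Put

$$
\Delta_\alpha=\widehat T_\alpha-T_\alpha,\qquad N_\alpha=\big\||\Delta_\alpha|\big\|,\qquad N=\epsilon^{K/2}+\sum_{\alpha\in\mathcal A}N_\alpha .
$$

For $\alpha\notin\mathcal A$ with $|\alpha|\le D$, Theorem 3 gives $N_\alpha\le C\epsilon^{K/2}$. Give $\alpha=(j,k,q)$ the weight $\operatorname{wt}(\alpha)=3j+2k+q$, and define

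$$
H_\alpha=\epsilon^{K/2}+\eta N+\sum_{\tilde\alpha\in\mathcal A:\ \operatorname{wt}(\tilde\alpha)>\operatorname{wt}(\alpha)}N_{\tilde\alpha}.
$$

Define a linear functional $\delta$ on polynomials in $(a,\mu_1,\dots,\mu_n)$ by $\delta[1]=0$ and

$$
\delta\Big[a^j\prod_{i\in I}\mu_i\Big]=\widehat\theta(j,I)-\theta(j,I)=\sum_{\mathfrak p}\mathsf W_{I\setminus\mathfrak p}\big(\Delta_{(j,|\mathfrak p|,|I|-2|\mathfrak p|)}\big). \tag{15}
$$

Every component on the right has weight $3j+|I|$.

### D.2 Preliminary lemmas

**Lemma 6 (Truncation).** *For a set $S$ of neurons and $j+\sum_{i\in S}k_i\le K+1$,*

$$
\Big\|\mathbb E_x\Big[a^j\prod_{i\in S}\chi_i^{k_i}-a^j\prod_{i\in S}Q_{i,k_i}(a,y_i)\Big]\Big\|_4\le C\omega_S\,\epsilon^{K/2}.
$$

**Proof.** Telescope the difference, so that each term contains one residual $e_i=\chi_i^{k_i}-Q_{i,k_i}$. Write the fourth moment of such a term using four independent inputs. Given $Z$, the expectation factors over the neurons. For $|Z|_\infty\le1/8$ all factors are bounded, and the factor of neuron $i$ is

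$$
\Xi(Z)=\mathbb E\prod_{\nu=1}^4e_i(a^\nu,y^\nu),\qquad y\sim\mathcal N(0,\Sigma).
$$

By Lemma 2 and the coefficient bound following it, every derivative of $\Xi$ is $O(\omega_i^4)$.

We claim that the derivatives of total order at most $4K$ vanish at zero. Each derivative in $\Sigma$ raises the degree of the polynomial multiplying the Gaussian density by at most two. So such a derivative is a linear combination of products

$$
\prod_{\nu=1}^4\partial_a^{j_\nu}\,\mathbb E[e_i(a,\zeta)\zeta^{q_\nu}]\Big|_{a=0},\qquad\sum_\nu(q_\nu+2j_\nu)\le8K.
$$

Some $\nu$ has $j_\nu,q_\nu\le2K$, and its factor vanishes by the definition of $Q_{i,k_i}$.

Hence $|\Xi(Z)|\le C\omega_i^4|Z|_\infty^{4K}$, whose mean is $O(\omega_i^4\epsilon^{2K})$ by Lemma 4. The event $|Z|_\infty>1/8$ contributes a negligible amount, by (12) and Lemma 4. This is absorbed because $\omega_i\ge n^{-C}$. ∎

**Lemma 7 (Local error).** *Let $F$ be the estimated minus the true cumulant of a list in the activation step, and let $S$ be its set of neurons. Then $F$ depends only on $\mathcal F_\ell$ and the rows in $S$, and $\|F\|\le CN$.*

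*Suppose the list contains $j$ copies of $a$, one copy of $\chi_i$ for $i\in S_1$, and two copies for $i\in S_2=S\setminus S_1$. Then $\|F-F^{\rm lin}\|\le C\omega_S(\rho N+\epsilon^{K/2})$, where*

$$
F^{\rm lin}=\delta\Big[a^j\prod_{i\in S_1}\bar Q_{i,1}(a,\mu_i)\prod_{i\in S_2}\big(\bar Q_{i,2}(a,\mu_i)-\bar Q_{i,2}(0,0)\big)\Big]. \tag{16}
$$

**Proof.** The estimate is $\Psi(\widehat\theta)$, where $\Psi$ is a polynomial of bounded degree and coefficients in the variables $\theta(j,I)$ with indices in $S$. By Lemma 6 and Hölder's inequality, the true cumulant differs from $\Psi(\theta)$ by $O(\omega_S\epsilon^{K/2})$ in $L^2$. Here we use that all moments involved are bounded in every $L^p$, by (12) and Lemma 4.

If each $Q_{i,k}$ were replaced by $(d_iy)^k$, then $\Psi$ would be affine, by multilinearity of cumulants. So its nonlinear coefficients are $O(\omega_S)$. Condition on $\mathcal F_\ell$ within $\Omega_\ell$. By (F4) and the clipping, $\theta$ and $\widehat\theta$ have $L^p$ norms $O(\rho)$, and their difference has $L^p$ norm $O(\sum_{|\alpha|\le D}|\Delta_\alpha|)$. Thus

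$$
\big\|\Psi(\widehat\theta)-\Psi(\theta)-\nabla\Psi(0)\cdot(\widehat\theta-\theta)\big\|\le C\omega_S\,\rho N,
$$

and $\|F\|\le CN$ follows.

It remains to identify the derivative. For a polynomial $\Pi(a,y)$, let $\bar\Pi(a,\mu)$ be its mean under $y\sim\mathcal N(\mu,I)$. Index $\theta$ by multi-indices $\mathbf r$ in the variables $(a,\mu)$. The moment–cumulant formula assigns to $\Pi$ the value

$$
\exp\Big(\sum_{\mathbf r\ne0}\theta_{\mathbf r}\,\partial^{\mathbf r}/\mathbf r!\Big)\bar\Pi\,\Big|_{0}.
$$

Its derivative at $\theta=0$ in the direction $\widehat\theta-\theta$ is $\delta[\bar\Pi]$. Put $\mathcal M_i(a,\mu_i)=\sum_k\lambda_i^k\bar Q_{i,k}(a,\mu_i)/k!$. The derivative of the formal cumulant generating function is then

$$
\delta\Big[e^{\lambda_0a}\prod_{i\in S}\frac{\mathcal M_i(a,\mu_i)}{\mathcal M_i(0,0)}\Big].
$$

Since $\bar Q_{i,1}(0,0)=0$, the first two $\lambda_i$-derivatives of the $i$-th ratio at zero are $\bar Q_{i,1}$ and $\bar Q_{i,2}-\bar Q_{i,2}(0,0)$. This gives (16). ∎

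**Lemma 8 (One layer).** *For $\alpha\in\mathcal A$,*

$$
N_\alpha'^{\,2}\le N_\alpha^2+C\tau H_\alpha(N_\alpha+H_\alpha)+C\tau\eta N^2 .
$$

**Proof.** Let $\alpha=(j,k,q)$.

*Step 1: reduction to entries.* For $I\in[n]^q$, let $U_I$ be the error in the cumulant with the following arguments: $j$ copies of $a+s'b$, then $k$ copies of the pair $\frac1n\sum_i\chi_i\otimes\chi_i-b\otimes b$, then $(\chi_i)_{i\in I}$. By (3), the error before clipping is $P'^{\otimes q}U$. On $\Omega_{\ell+1}$ the true component lies in the clipping ball, so clipping cannot increase the error. Hence

$$
N_\alpha'^{\,2}\le n^{-q}\sum_I\|U_I\|^2.
$$

By multilinearity, $U_I$ is a combination of boundedly many sums

$$
\sum_{J,O}\ \prod_{i\in J}\frac1n\ \prod_{i\in O}\frac{u_i'}n\ F_{I,J,O}. \tag{17}
$$

Here $J$ lists the doubled indices, $O$ lists those coming from $b$, and $F_{I,J,O}$ is a local error. The *principal* sum has $O$ empty and coefficient one. Sums with $|O|=1$ have coefficient $O(s')=O(\tau)$. All other coefficients are bounded.

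The weights in (17) have total mass at most one, so $\|U_I\|\le CN$. Tuples $I$ with a repeated index therefore contribute $O(N^2/n)$. From now on $I$ has distinct indices. Call a term *small* if its norm is $O((\omega_I+\tau)H_\alpha)$. Any term of norm $O(\tau\eta N)$ is small.

*Step 2: linearization.* By (R3) and (5), the terms of (17) with a coincidence among $I,J,O$ have total weight $O(n^{-1}\log n)=O(\tau\eta)$. Their sum is small. In the other terms, replace $F$ by $F^{\rm lin}$. By Lemma 7 and (R2), the change is small.

*Step 3: the sums with $O$ nonempty.* Let $i\in O$. By (15) and (F4), $\mathbb E_i$ annihilates the contribution of the monomial $\gamma_i\mu_i$ in (8). So $\|\mathbb E_iF^{\rm lin}\|\le C\omega_iN$. By (R2), the weighted sum of these terms has norm $O(\tau^2N)$.

Suppose $O=(i)$. With the other indices fixed, the variables $(1-\mathbb E_i)F^{\rm lin}$ are orthogonal for different $i$. Since $\sum_i(u_i'/n)^2=1/n$, their weighted sum has norm $O(n^{-1/2}N)$. The coefficient $O(\tau)$ makes it small.

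Suppose $O$ contains two indices $i,i'$. Use the decomposition

$$
1=\mathbb E_i+(1-\mathbb E_i)\mathbb E_{i'}+(1-\mathbb E_i)(1-\mathbb E_{i'}).
$$

The first two parts give $O(\tau^2N)$. With the other indices fixed, the third parts are orthogonal for different sets $\{i,i'\}$, and they give $O(N/n)$. So these sums are small too.

*Step 4: the principal sum.* Put $U_I^\perp=n^{-k}\sum_J(1-\mathbb E_J)F^{\rm lin}_{I,J}$. Terms with disjoint $J$ are orthogonal, and a fraction $O(1/n)$ of the pairs of tuples overlap. Hence $\|U_I^\perp\|^2\le CN^2/n$. Also $U_I^\perp$ is orthogonal to every function of $\mathcal F_\ell$ and the rows in $I$.

Now expand $\mathbb E_JF^{\rm lin}_{I,J}$ using (8) and (16). Give $a$ weight $3$ and each $\mu_i$ weight $1$.

- A neuron $i\in I$ supplies a nonconstant monomial. Its weight is at least $1$, with equality only for $\mu_i$.
- A neuron $i\in J$ supplies a nonconstant monomial, which survives $\mathbb E_J$ only if its degree in $\mu_i$ is even. Its weight is then at least $2$, with equality only for $\mu_i^2$.

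By (15), the product of the monomials of least weight contributes

$$
\prod_{i\in I}\gamma_i\prod_{i\in J}\beta_i\ \mathsf W_I(\Delta_\alpha).
$$

Every other surviving product has coefficient $O(\omega_I+\omega_J)$ and involves only components of weight greater than $\operatorname{wt}(\alpha)$. Its average over $J$ is therefore small. Finally, the sum of $n^{-k}\prod_{i\in J}\beta_i$ over the admissible $J$ is $\bar\beta^k+O(1/n)$.

*Step 5: summation.* We have shown that

$$
U_I=\bar\beta^k\prod_{i\in I}\gamma_i\ \mathsf W_I(\Delta_\alpha)+U_I^\perp+(\text{small}).
$$

The first two terms are orthogonal, and $\|\mathsf W_I(\Delta_\alpha)\|=N_\alpha$ by (F4). Since $n^{-1/2}N\le H_\alpha$,

$$
\|U_I\|^2\le\bar\beta^{2k}\prod_{i\in I}\gamma_i^2\ N_\alpha^2+\frac{CN^2}n+C(\omega_I+\tau)H_\alpha(N_\alpha+H_\alpha).
$$

Average over $I$, and use (R2), (R4) and $1/n\le\tau\eta$. ∎

### D.3 Proof of Theorem 4

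Young's inequality turns Lemma 8 into

$$
N_\alpha'^{\,2}\le\Big(1+\frac\tau2\Big)N_\alpha^2+C_1\tau\sum_{\tilde\alpha\in\mathcal A:\ \operatorname{wt}(\tilde\alpha)>\operatorname{wt}(\alpha)}N_{\tilde\alpha}^2+C\tau\eta N^2+C\tau\epsilon^K .
$$

Let $\Lambda=1+2C_1|\mathcal A|$ and $\mathcal E_\ell=\sum_{\alpha\in\mathcal A}\Lambda^{\operatorname{wt}(\alpha)}N_\alpha^2$. In this weighted sum, the terms containing $C_1$ total at most $\tau\mathcal E_\ell/2$. Thus

$$
\mathcal E_{\ell+1}\le(1+\tau_\ell)(1+C\tau_\ell\eta_\ell)\,\mathcal E_\ell+C\tau_\ell\epsilon_\ell^K,\qquad\mathcal E_0=0.
$$

The factors $1+\tau_\ell$ telescope, and the other factors have a bounded product by (5). Since $K\ge2$,

$$
\mathcal E_\ell\le C\sum_{k<\ell}\frac{\ell+1}{(k+1)^2}\Big(\frac{k+1}n\Big)^K\le C\epsilon_\ell^K. \tag{18}
$$

The complement of $\Omega_\ell$ contributes negligibly, by Lemma 5 and the clipping. ∎

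## Appendix E. The Expected Output

**Proof of Theorem 1.** For bounded $n$, Assumption 2 leaves finitely many pairs $(n,L)$. Each has finite error and positive variance, so we may assume that $n$ is large.

*Step 1: running time.* Contracting each stored tensor and each of its partial traces with $W$, one axis at a time, costs $O(n^{K+1})$. After this, each value (4) costs $O(1)$. The activation step treats $O(n^{K+1})$ lists at constant cost each. The update consists of traces, rank-one corrections and rescalings of tensors with at most $K+1$ indices. One layer therefore costs $O(n^{K+1})$.

*Step 2: the error along $m_L$.* Condition on a regular pass. By (18), $N\le C\epsilon^{K/2}$ at every layer. Let $F_i$ be the error in the estimated mean of $\chi_i$, so that

$$
\widehat b_\ell-\mathbb E_xb=\frac1n\sum_iu_i'F_i.
$$

Lemma 7 and (8) give $\|F_i\|\le C\epsilon^{K/2}$ and $\|\mathbb E_iF_i\|\le C\omega_i\epsilon^{K/2}$. Given $\mathcal F_\ell$, the $F_i$ are independent. Hence $(\widehat b_\ell-\mathbb E_xb)\mathbf 1_{\Omega_\ell}$ is the sum of an $\mathcal F_\ell$-measurable term of norm $O(\tau^2\epsilon^{K/2})$ and a martingale difference of norm $O(n^{-1/2}\epsilon^{K/2})$. By (3) and (R1),

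$$
\Big\|\Big(\sum_{\ell<L}s_{\ell+1}\widehat b_\ell-\mathbb E_xa_L\Big)\mathbf 1_{\Omega_L}\Big\|_2\le C\sum_{\ell<L}\tau_\ell^3\epsilon_\ell^{K/2}+C\Big(\frac1n\sum_{\ell<L}\tau_\ell^2\epsilon_\ell^K\Big)^{1/2}\le C\tau_L\epsilon_L^{K/2}.
$$

The last step uses that $\tau_\ell\epsilon_\ell^{K/2}$ is nondecreasing for $K\ge2$.

*Step 3: the total error.* We have

$$
\mathbb E_xh_L=(1+\mathbb E_xa_L)\,m_L+\sigma_LT_{(0,0,1)},\qquad|m_L|\asymp1,\qquad\sigma_L\asymp\tau_L.
$$

On $\Omega_L$ this vector has bounded norm, so the final projection cannot increase the error. Step 2 and (18) give

$$
\big\|\,|\widehat h-\mathbb E_xh_L|\,\mathbf 1_{\Omega_L}\big\|_2\le C\tau_L\epsilon_L^{K/2}.
$$

The event that the pass is irregular or that $\Omega_L$ fails has negligible probability. On it the error is at most $n+\mathbb E_x|h_L|$, so its contribution is negligible by (7). Since $W^{L+1}$ is independent of the earlier layers,

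$$
\mathbb E_W(\widehat f_i-\mathbb E_xf_i)^2=2\,\mathbb E_W|\widehat h-\mathbb E_xh_L|^2\le CL^{-2}(L/n)^K.
$$

*Step 4: the variance.* For two independent inputs,

$$
\mathbb E_W\operatorname{Var}_xf_i=\mathbb E|h_L(x^1)-h_L(x^2)|^2\ge\mathbb E\big[\sigma_L^2\,(\Sigma_L^{11}+\Sigma_L^{22}-2\Sigma_L^{12})\big].
$$

The integrand is nonnegative. By Lemmas 1 and 4, it is at least $c/L^2$ with probability tending to one. ∎
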